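\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ty}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sspan}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Which Sequences of Subspaces Can Linear Layers Select\\ in Interpolating ReLU Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear layers placed in front of a shallow ReLU network bias weight decay toward functions that depend on a low-dimensional subspace. One might therefore expect the minimum-cost interpolant of a fixed training set to become more aligned with each added layer. We determine how much of this is true. A sequence of subspaces of $\R^d$ is selected at depths $2,3,\dots$ by the unique minimum-cost interpolants of some training set with non-constant labels if and only if it consists of finitely many arbitrary subspaces of dimension at least two, followed by one line repeated forever. In particular, one added layer can raise the dimension from $2$ to $d$. Until the line is reached, the interpolants themselves can be prescribed separately at each depth, to any accuracy on any bounded set. The proof builds a training set whose global minimizer, among networks of all widths and at every depth, is the cheapest item of a given finite menu.
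\end{abstract}

\section{Introduction}\label{sec:intro}

An overparameterized network can interpolate its training data in many ways. Weight decay chooses an interpolant of least \emph{representation cost}, the smallest sum of squared weights with which the architecture can express a function. \citet{OW} isolated the effect of depth on this choice by studying networks with $L-1$ linear layers followed by one ReLU layer. These networks express the same functions for every $L$, but their costs $R_L$ differ. The cost $R_L$ involves a Schatten quasi-norm that approaches a rank penalty as $L$ grows. Accordingly, their Figure~1 predicts and illustrates that the interpolant becomes more nearly a function of a low-dimensional projection as layers are added.

This raises a question about all depths at once: \textbf{for a fixed training set, what does the minimum-cost interpolant at one depth tell us about the minimum-cost interpolant at another?} Can the number of directions on which it depends go up? Must the subspace chosen by the deeper network lie inside, or at least near, the one chosen by the shallower network?

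We show that the selected subspaces obey exactly two rules. If the interpolant depends on a single direction at some depth, it remains optimal at all greater depths, and this happens at some finite depth. Every sequence of subspaces consistent with these rules occurs (Theorem~\ref{thm:class}). The dimensions may run $2,d,2,d,\dots$ for as long as we like, and consecutive subspaces may be orthogonal.

This freedom is not confined to directions in which the function barely varies. Given functions $g_2,\dots,g_{M-1}$, one training set makes the depth-$L$ interpolant approximate $g_L$ for each $L<M$, both in value and in gradient (Theorem~\ref{thm:main}), and the approximation survives small perturbations of the data. For the weights, essentially the only relations between depths are those that restate optimality (Corollary~\ref{cor:weights}).

It is easy to write down two functions whose costs change order as $L$ grows. The difficulty is to find data on which they beat \emph{every} other interpolant, of any width, under a non-convex cost. Theorem~\ref{thm:menu} is a general way of doing so.

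\subsection{Related work}\label{sec:related}

\citet{OW} prove that, of two networks with equal $R_2$-cost, one with rank-one weights has smaller $R_3$-cost than one of higher rank (their Proposition~5.1). Their example with features on two rays compares two particular interpolants and shows that the aligned one need not be cheaper. In that example a linear layer fails to create alignment. In ours it destroys alignment that was already present, and the comparison is with all interpolants.

The closest later work is \citet{POW}. They define the index rank of a function through its expected gradient outer product and bound $R_L$ in terms of the spectrum of that matrix. Their Theorem~4.6 bounds the effective rank of minimum-cost interpolants by a data-dependent quantity that reaches one for large $L$. We show that the exact rank also reaches one, and that such bounds cannot be turned into a comparison of the ranks or spectra at consecutive depths. For deep nonlinear networks, see \citet{Jacot} on rank at large depth and \citet{OP} on representation costs.

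For two-layer networks, exact minimizers are known in one dimension \citep{Savarese} and for denoisers trained on special configurations such as rays \citep{Zeno}. \citet{AHS} show that the minimizers for parity data are not ridge functions, although ridge interpolants exist. Dual certificates give recovery and sparsity results for the convex two-layer problem \citep{WHCP,DBC}.

Our construction borrows several ideas. Fitting points by functions supported on thin slabs goes back to \citet{Baum}; see also \citet{BELM}. Bounding the cost by changes of slope along a line is the method of \citet{Savarese}. Sorting units into those near a target and those far from it follows the analysis of super-resolution \citep{CFG}. Our point sets are generic projections of a high-dimensional grid, a standard device in incidence geometry.

\subsection{Notation}

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $[t]_+=\max\{t,0\}$ and $[N]=\{1,\dots,N\}$. A finite list $U=(u_k)$ of vectors in $\R^d$ is identified with the matrix having rows $u_k^\T$, and $\|U\|_{2,1}=\sum_k\|u_k\|$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\|A\|_{\Sc^p}$ is their $\ell^p$ quasi-norm. The orthogonal projector onto a subspace $S$ is $P_S$.

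\section{Definitions}\label{sec:def}

For $L\ge2$ and parameters $\theta=(W_1,\dots,W_{L-1},a,b,c)$ of arbitrary finite widths, let
\[
h^{(L)}_\theta(x)=a^\T[W_{L-1}\cdots W_1x+b]_++c,\qquad
C_L(\theta)=\frac1L\Big(\|a\|^2+\sum_{l=1}^{L-1}\|W_l\|_F^2\Big).
\]
The set $N_2(\R^d)$ of these functions does not depend on $L$. The representation cost is $R_L(f)=\inf\{C_L(\theta):h^{(L)}_\theta=f\}$. A \emph{training set} is a finite set $\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\R$ with distinct features $x_i$. A \emph{minimizer at depth $L$} is a solution of
\begin{equation}\label{eq:problem}
\min_{f\in N_2(\R^d)}R_L(f)\quad\text{s.t.}\quad f(x_i)=y_i\ \text{ for all } i.
\end{equation}
Uniqueness always refers to the function $f$ on all of $\R^d$.

Every $f\in N_2(\R^d)$ can be written as
\begin{equation}\label{eq:net}
f(x)=\sum_k a_k[u_k^\T x+b_k]_++c,\qquad a_k\in\{\pm1\},
\end{equation}
and we then call $U=(u_k)$ a \emph{weight list} of $f$. The \emph{kink} of the $k$th unit is the hyperplane $u_k^\T x+b_k=0$. The \emph{index space} $S(f)$ is the span of the gradients of $f$, which is the smallest subspace $S$ with $f=f\circ P_S$. Its dimension is the \emph{rank} of $f$. For a probability density $\rho$, the expected gradient outer product is $\int\nabla f\,\nabla f^\T\rho\,dx$. If $\rho>0$ everywhere, its range is $S(f)$, so our rank is the index rank of \citet{POW}.

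\section{Factoring the Representation Cost}\label{sec:cost}

We use a form of the cost in which the linear layers choose a norm on the weight vectors. The results of this section are proved in Appendix~\ref{app:cost}.

Let $p=2/(L-2)$, with $p=\infty$ when $L=2$. For a list $U$ define
\begin{equation}\label{eq:Psi}
\Psi_L(U)=\min\big\{\|Z\|_{2,1}\,\|A\|_{\Sc^p}\;:\;U=ZA,\ A\in\R^{d\times d}\big\}.
\end{equation}
The minimum exists by compactness once we normalize $\|A\|_{\Sc^p}=1$. This is a reformulation of $\Phi_L^{L/2}$ in the notation of \citet{OW}, and part (d) below is their Corollary~3.7.

\begin{lemma}\label{lem:Psi}
Let $L\ge2$.
\begin{enumerate}
\item[(a)] There is a family $\mathcal N_L$ of norms on $\R^d$, each at least the Euclidean norm, such that $\Psi_L(U)=\inf_{\nu\in\mathcal N_L}\sum_k\nu(u_k)$ for all $U$.
\item[(b)] $\Psi_L(UP_S)\le\Psi_L(U)$ for every subspace $S$.
\item[(c)] $\|U\|_{2,1}=\Psi_2(U)\le\Psi_3(U)\le\cdots$. These are all equalities if $\rank U\le1$, and all strict otherwise.
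\item[(d)] If the $u_k$ are mutually orthogonal, then $\Psi_L(U)=\big(\sum_k\|u_k\|^{2/L}\big)^{L/2}$.
\end{enumerate}
\end{lemma}

For $L\ge3$, part (d) shows that $\Psi_L$ is not Lipschitz near lists of deficient rank. However, a perturbation can \emph{lower} it only at a linear rate, uniformly in the depth.

\begin{lemma}\label{lem:calm}
For every list $W$ there is a constant $C_W$ such that, for all $L\ge2$, all $t\ge0$ and all lists $U$ of the same length,
\[
\Psi_L(U)\ \ge\ \big[\,t-C_W\|U-tW\|_{2,1}\big]_+\,\Psi_L(W).
\]
Moreover, $\Psi_L$ is continuous on lists of a given length.
\end{lemma}

\begin{lemma}\label{lem:RL}
For $f\in N_2(\R^d)$, the number $R_L(f)^{L/2}$ is the minimum of $\Psi_L(U)$ over the weight lists $U$ of $f$. Every training set has a minimizer at every depth.
\end{lemma}

\section{Minimal $R_L$ Interpolants Across Depths}\label{sec:min}

We first give the two rules that hold for all data, and then the construction that excludes any others. Proofs are in Appendix~\ref{app:min}.

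\subsection{Interpolants of rank one}

\begin{proposition}\label{prop:one}
Fix a training set with non-constant labels.
\begin{enumerate}
\item[(a)] If some minimizer at depth $L$ has rank one, then the minimizers at each greater depth are exactly the rank-one minimizers at depth $L$.
\item[(b)] For all sufficiently large $L$, every minimizer has rank exactly one.
\end{enumerate}
\end{proposition}

Part (a) extends the comparison in Proposition~5.1 of \citet{OW} to all depths. Part (b) is an exact version of the limit found by \citet{POW}.

\subsection{Training sets that encode a menu}

Our building block is the zigzag
\[
\psi(t)=[t+2]_+-2[t+1]_++2[t-1]_+-[t-2]_+ .
\]
It is odd, vanishes outside $[-2,2]$, and equals $[t+2]_+$ for $t\le-1$. Its coefficients have total absolute value $6$.

A \emph{menu} is a finite family of at least two lists $U_j=(w_{j,0},\dots,w_{j,k_j})$, with $k_j\ge0$, subject to two conditions. The vectors are nonzero and no two are parallel, within a list or across lists. Also, some $v\in\R^d$ satisfies $w_{j,0}^\T v=1$ for all $j$. We call $w_{j,0}$ the \emph{root} of $U_j$ and the other vectors its \emph{leaves}.

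\begin{theorem}\label{thm:menu}
For every menu and every $\bar\mu>0$ there is an integer $Q\ge1$ with the following property. For any real offsets $o_{j,i}$, one for each leaf, there are a training set with label values $\{0,\pm1\}$ and interpolants $F_j$ of it such that:
\begin{enumerate}
\item[(a)] $F_j=G_{j,0}-\sum_{i\ge1}G_{j,i}$, where $G_{j,i}$ is a sum of $Q$ translates of $\psi(w_{j,i}^\T x)$ with disjoint supports. In particular, $S(F_j)=\sspan U_j$.
\item[(b)] $F_j(x)=-\sum_{i\ge1}\psi(w_{j,i}^\T x-o_{j,i})$ whenever $\|x\|\le1$.
\item[(c)] Let $L\ge2$ be any depth with $\mu_L:=\min_j\Psi_L(U_j)\le\bar\mu$. The optimal value of \eqref{eq:problem} is $(6Q\mu_L)^{2/L}$. If only one $j$ attains $\mu_L$, then $F_j$ is the unique minimizer at depth $L$.
\end{enumerate}
\end{theorem}

The features come in small collinear clusters that are far apart. At a \emph{junction} cluster the labels trace a zigzag, and one slab for each root passes through the cluster. Any one of these slabs can fit it, which gives a choice among the lists. At a \emph{link} cluster the labels vanish, and one root slab crosses one leaf slab of the same list. A network that uses the root must cancel it there with the leaf, so choosing a root commits the network to the whole list.

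To exclude other ways of fitting the clusters, we replicate this arrangement. Each intended hyperplane then meets a large number of clusters, while any other hyperplane meets a bounded number. Units far from the intended hyperplanes are thus too inefficient to use. Units that are slightly tilted lose more in fit than Lemma~\ref{lem:calm} allows them to gain in cost.

\section{Examples with Prescribed Interpolants}\label{sec:ex}

We now choose menus. Proofs are in Appendix~\ref{app:ex}.

\subsection{Prescribed subspaces and functions}

\begin{theorem}\label{thm:main}
Let $M\ge3$. Let $S_2,\dots,S_{M-1}\subseteq\R^d$ be subspaces of dimension at least two, and let $S_M$ be a line through the origin. For $2\le L<M$ let $g_L\in N_2(\R^d)$ satisfy $S(g_L)\subseteq S_L$. Let $\Omega\subset\R^d$ be bounded, $\rho$ a probability density on $\R^d$, and $\varepsilon>0$. Then there is a training set with three label values whose minimizer $f_L$ is unique at every depth $L\ge2$ and satisfies:
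\begin{enumerate}
\item[(a)] $S(f_L)=S_L$ for $2\le L\le M$, and $f_L=f_M$ for $L\ge M$;
\item[(b)] $\sup_\Omega|f_L-g_L|<\varepsilon$ and $\|\nabla f_L-\nabla g_L\|_{L^2(\rho)}<\varepsilon$ for $2\le L<M$.
\end{enumerate}
Suppose in addition that each $g_L$ has the form \eqref{eq:net} with $c=0$ and weight vectors in $S_L\setminus S_M$, and that no two of all these vectors are parallel. Then we may arrange that $f_L=g_L$ on $\Omega$.
\end{theorem}

With $S_L=\R^d$, universal approximation lets us take any continuous targets in the first half of (b). Together with Proposition~\ref{prop:one}, part (a) gives the classification.

\begin{theorem}\label{thm:class}
For a sequence $(S_L)_{L\ge2}$ of subspaces of $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some training set with non-constant labels has, at every depth $L\ge2$, a unique minimizer, whose index space is $S_L$.
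\item[(ii)] There is $M\ge2$ such that $\dim S_L\ge2$ for $L<M$, and $S_M=S_{M+1}=\cdots$ is a line.
\end{enumerate}
\end{theorem}

Thus \textbf{one is the only rank $r<d$ for which a minimizer of rank $r$ guarantees rank at most $r$ after a linear layer is added.}

\subsection{Effective rank and perturbed data}

Exact rank is sensitive to small changes in the function, and our features satisfy many coincidences. The next result shows that neither accounts for the phenomenon.

\begin{corollary}\label{cor:open}
Conclusion (b) of Theorem~\ref{thm:main} holds for all minimizers of all training sets in a nonempty open subset of $(\R^d\times\R)^n$, for some $n$. In particular, let $\rho$ be the standard Gaussian density and $\Sigma_2,\dots,\Sigma_{M-1}$ any positive semidefinite matrices. On a nonempty open set of training sets, every minimizer at each depth $L<M$ has expected gradient outer product within $\varepsilon$ of $\Sigma_L$ in operator norm.
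\end{corollary}

For example, take $\Sigma_L=e_1e_1^\T$ for even $L$ and $\Sigma_L=I$ for odd $L$. The effective rank then alternates between $1$ and $d$ for as many layers as we wish.

\subsection{Prescribed weights}

Let $U_L$ be an optimal weight list of a minimizer at depth $L$. All these networks fit the same data, so
\begin{equation}\label{eq:taut}
\Psi_L(U_L)\le\Psi_L(U_{L'})\qquad\text{for all }L\ne L'.
\end{equation}
Up to ties and small errors, nothing more can be said.

\begin{corollary}\label{cor:weights}
Let nonempty lists $U_L$ be given for $L$ in a finite set of at least two depths. Suppose that all their vectors are nonzero and pairwise non-parallel, and that \eqref{eq:taut} holds strictly. For every $\varepsilon>0$ there is a training set whose minimizer at each of these depths $L$ is unique and has an optimal weight list which, after parallel vectors are added together, consists of $U_L$ and one further vector of length at most $\varepsilon$.
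\end{corollary}

This identifies the sense in which one more layer does improve alignment. Put $r_L(U)=(\Psi_{L+1}(U)/\Psi_L(U))^2$, which equals $r$ for $r$ orthogonal vectors of equal length. Multiplying two instances of \eqref{eq:taut} gives $r_L(U_{L+1})\le r_L(U_L)$. Conversely, if this inequality is strict, then rescaling $U_{L+1}$ makes both instances strict, and Corollary~\ref{cor:weights} applies to lists with non-parallel vectors.

\section{Discussion}

For a fixed training set, the bias of linear layers toward low rank is guaranteed to take effect at some finite depth. Before that depth, the minimizer at one depth places no restriction on the subspace selected at the next, or on approximate predictions in a given bounded region. Any theorem asserting that an added layer lowers the index rank, or makes predictions away from the data more regular, must therefore make assumptions about the data.

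Our training sets are designed for the purpose, and their size is at least exponential in the number of vectors in the menu. Their features lie outside $\Omega$, as they must wherever the targets disagree substantially. The results concern global minimizers. They do not show that the same behavior is typical for independent samples, or that gradient descent finds these interpolants. It would be interesting to know how few samples suffice for one linear layer to raise the rank from $2$ to $d$.

\appendix

\section{Proofs of Results in Section \ref{sec:cost}}\label{app:cost}

\subsection{Proof of Lemma \ref{lem:Psi}}

(a) Let $\mathcal N_L$ consist of the norms $\nu(u)=\|A^{-1}u\|$ with $A$ positive definite and $\|A\|_{\Sc^p}=1$. Since $\sigma_1(A)\le1$, we have $\nu(u)\ge\|u\|$. Each such $A$ gives a factorization in \eqref{eq:Psi} of value $\sum_k\nu(u_k)$. Conversely, by polar decomposition an optimal $A$ may be taken positive semidefinite. Then $\|(A+tI)^{-1}u_k\|\le\|z_k\|$ for $t>0$, and $\|A+tI\|_{\Sc^p}\to\|A\|_{\Sc^p}$ as $t\to0$.

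(b) Replace $A$ by $AP_S$, which increases no singular value.

(c) Part (a) gives $\Psi_L(U)\ge\|U\|_{2,1}$. Equality holds for $L=2$ by taking $A=I$, and for rank one by taking $A$ to be the projector onto the span of $U$. The quantity $\|A\|_{\Sc^p}$ is nondecreasing in $L$, and strictly increasing if $\rank A\ge2$. Apply this to an optimal factorization at the greater depth, noting that $\rank A\ge\rank U$.

(d) Let $L\ge3$ and $u_k=c_ke_k$, with $c_k>0$ and the $e_k$ orthonormal; zero vectors may be discarded. For $\nu\in\mathcal N_L$, Jensen's inequality gives $\nu(e_k)^{-p}=(e_k^\T A^{-2}e_k)^{-p/2}\le e_k^\T A^pe_k$, so $\sum_k\nu(e_k)^{-p}\le1$. H\"older's inequality then gives $\sum_kc_k^{2/L}\le(\sum_kc_k\nu(e_k))^{2/L}$. The value is attained by $z_k=c_k^{2/L}e_k$ and $A=\sum_kc_k^{(L-2)/L}e_ke_k^\T$. \qed

\subsection{Proof of Lemma \ref{lem:calm}}

Projecting $U$ onto $\sspan W$ increases neither $\Psi_L(U)$ nor $\|U-tW\|_{2,1}$, so assume that $U$ lies in this span. Write $u_k-tw_k=\sum_lc_{kl}w_l$ with $|c_{kl}|\le C_W\|u_k-tw_k\|$. For every norm $\nu$, the triangle inequality gives
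\[
\sum_k\nu(u_k)\ge\big(t-C_W\|U-tW\|_{2,1}\big)\sum_l\nu(w_l).
\]
The stated bound follows from Lemma~\ref{lem:Psi}(a). With $t=1$ it gives lower semicontinuity. Upper semicontinuity holds because $\Psi_L$ is an infimum of continuous functions. \qed

\subsection{Proof of Lemma \ref{lem:RL}}

We use the following fact \citep[Corollary~3]{Shang}: the minimum of $\sum_{l=1}^m\|W_l\|_F^2$ over factorizations $A=W_m\cdots W_1$ is $m\|A\|_{\Sc^{2/m}}^{2/m}$. For $L\ge3$, put $A=W_{L-2}\cdots W_1$, and let $Z$ be $W_{L-1}$ with its $k$th row multiplied by $|a_k|$. Then $ZA$ is a weight list of $h^{(L)}_\theta$. Two applications of the AM--GM inequality give
\[
C_L(\theta)\ge\tfrac1L\big(2\|Z\|_{2,1}+(L-2)\|A\|_{\Sc^p}^p\big)\ge\big(\|Z\|_{2,1}\|A\|_{\Sc^p}\big)^{2/L}.
\]
Polar decomposition makes $A$ square without increasing the right side. Conversely, given a factorization $ZA$ of a nonzero weight list, we obtain equality by moving a scalar between $Z$ and $A$, balancing each unit, and factoring $A$ optimally. For $L=2$ only the balancing is needed. Hence $R_L(f)^{L/2}=\inf_U\Psi_L(U)$.

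To see that the infimum is attained, note from Lemma~\ref{lem:Psi}(a) that replacing several vectors by a signed sum of them does not increase $\Psi_L$. We may therefore merge units that have the same kink and orientation. On a hyperplane across which $\nabla f$ does not jump, the remaining units form a pair $[t]_+-[-t]_+$ with $t$ affine. All such pairs merge into one pair $[u^\T x]_+-[-u^\T x]_+$ and a constant. Only finitely many parameters remain, and they are bounded on sublevel sets because $\Psi_L\ge\|\cdot\|_{2,1}$. Continuity gives a minimum.

For the last assertion we record a standard reduction.

\begin{lemma}\label{lem:prune}
Given a network $\sum_ka_k[z_k^\T Ax+b_k]_++c$ with $a_k=\pm1$, and points $x_1,\dots,x_n$, there is a network of the same form with the same $A$, the same values at these points, no larger $\|Z\|_{2,1}$, at most $n$ units, and $|b_k|\le\|A^\T z_k\|\max_i\|x_i\|$.
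\end{lemma}

\begin{proof}
Multiply the units by numbers $t_k\ge0$ and minimize $\sum_kt_k\|z_k\|$ subject to preserving the $n$ values. This linear program has an optimal solution with at most $n$ nonzero entries. A bias outside the stated range can be moved to the nearest endpoint, which changes the unit by a constant on the given points.
\end{proof}

Interpolants exist, since the features have distinct projections on some line. Take a minimizing sequence with $\|A\|_{\Sc^p}=1$ and apply Lemma~\ref{lem:prune}. The parameters then lie in a compact set, and any limit is a minimizer. \qed

\section{Proofs of Results in Section \ref{sec:min}}\label{app:min}

\subsection{Proof of Proposition \ref{prop:one}}

(a) If $f$ has rank one, projecting any of its weight lists onto $S(f)$ gives a weight list of $f$ of rank one. By Lemmas~\ref{lem:Psi} and~\ref{lem:RL}, $R_L(f)^{L/2}$ is then independent of $L$. If $f$ has higher rank, so do all its weight lists, and $R_L(f)^{L/2}$ is strictly increasing in $L$. No interpolant has rank zero, so the claim follows.

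(b) For $\sigma\in[0,1]$, let $\omega(\sigma)$ be the least $\|Z\|_{2,1}$ among interpolants $\sum_ka_k[z_k^\T Ax+b_k]_++c$ with $\sigma_1(A)=1$ and $\sigma_2(A)\le\sigma$. It is finite because ridge interpolants exist. By Lemma~\ref{lem:prune} we may use $n$ units and bounded parameters. Hence the minimum is attained and positive, and $\omega$ is nonincreasing and continuous at $0$. By the Tarski--Seidenberg theorem, $\omega$ is semialgebraic.

A semialgebraic function of one variable that is continuous at a point is H\"older continuous at that point; this is a case of the \L ojasiewicz inequality \citep[Section~2.6]{BCR}. So there are $C,\gamma>0$ with
\[
\omega(0)\le\omega(\sigma)(1+C\sigma^\gamma)\qquad\text{for all }\sigma\in[0,1].
\]
Let $L$ be so large that $p<\min\{1,\gamma,1/C\}$. For an interpolant $f$ of rank at least two, take an optimal weight list and an optimal factorization with $\sigma_1(A)=1$. Then $\sigma=\sigma_2(A)>0$, and Bernoulli's inequality gives
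\[
R_L(f)^{L/2}\ge\omega(\sigma)(1+\sigma^p)^{1/p}\ge\omega(\sigma)(1+\sigma^p/p)>\omega(0).
\]
The interpolant attaining $\omega(0)$ has $R_L^{L/2}\le\omega(0)$, so $f$ is not a minimizer. \qed

\subsection{Proof of Theorem \ref{thm:menu}}

The construction has four parameters, chosen in this order: a small tolerance $\delta$, a large integer $N$, a small radius $\eta$, and a large scale $s$. The tolerance depends only on the menu and $\bar\mu$, and is specified in Step~5.

\paragraph{Step 1: one copy of the arrangement.}
Call the pairs $\phi=(j,i)$ \emph{types}, and let $\Ty$ be the set of types. The following subsets of $\Ty$ are called \emph{sites}:
\begin{itemize}
\item the junction $B_0$, consisting of all root types;
\item a link $\{(j,0),(j,i)\}$ for each leaf type $(j,i)$;
\item the viewpoint $B_*$, consisting of all leaf types (it may be empty).
\end{itemize}
The junction and the links are the \emph{data sites}. The viewpoint will carry no data and serves only to prove (b).

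Let $\mathcal V$ be the vector space of tuples $\bm x=(x_B)$, with one point of $\R^d$ for each site, such that $w_\phi^\T x_B=w_\phi^\T x_{B'}$ whenever $\phi\in B\cap B'$. Write $h_\phi(\bm x)$ for the common value of $w_\phi^\T x_B$ over $B\ni\phi$. In such a tuple, $x_{B_0}$ and $x_{B_*}$ are arbitrary, and each link point is then any point in the intersection of two non-parallel hyperplanes. The space $\mathcal V$ contains the diagonal tuples $(x,\dots,x)$.

We claim that for every site $B$, type $\phi$ and vector $u\ne0$,
\begin{equation}\label{eq:nd}
\bm x\mapsto u^\T x_B\ \text{ vanishes on }\ker h_\phi\quad\Longrightarrow\quad\phi\in B\ \text{ and }\ u\parallel w_\phi .
\end{equation}
Such a functional is a multiple of $h_\phi$. Restricting to the diagonal shows that $u\parallel w_\phi$ and that $w_\phi^\T x_B=h_\phi(\bm x)$ on all of $\mathcal V$. Suppose that $\phi\notin B$. If $B$ is $B_0$ or $B_*$, this identity says $w_\phi^\T x_{B_0}=w_\phi^\T x_{B_*}$, which fails in general. Now let $B=\{(j,0),(j,i)\}$. If $\phi$ is a root type, it fails for $x_{B_0}=0$ and $x_B=x_{B_*}\in w_{j,0}^\perp\setminus w_\phi^\perp$. If $\phi$ is a leaf type, it fails for $x_{B_*}=0$ and $x_B=x_{B_0}\in w_{j,i}^\perp\setminus w_\phi^\perp$. This proves \eqref{eq:nd}.

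For each data site choose $v_B$ with $w_\phi^\T v_B=1$ for all $\phi\in B$. This is possible at the junction by the definition of a menu, and at a link because its two vectors are independent. Put
\[
V=\max_B\|v_B\|,\qquad K_0=d^{|\Ty|},\qquad N=\lceil\max\{4d,\,VK_0/\delta\}\rceil,\qquad Q=N^{|\Ty|-1}.
\]
None of these depends on the offsets.

\paragraph{Step 2: replication.}
For each type fix points $\bar\xi_\phi^{\,1},\dots,\bar\xi_\phi^{\,N}\in w_\phi^\perp$, any $d$ of which are affinely independent. Their diagonal tuples lie in $\ker h_\phi$. Fix a basis of each $\ker h_\phi$, and let $\mathbb K$ be the countable field generated by the entries of these bases and of the $w_\phi$.

Choose $\bm\xi_\phi^{1},\dots,\bm\xi_\phi^{N}\in\ker h_\phi$ so that every component of $\bm\xi_\phi^{l}$ is within $\eta/(2|\Ty|)$ of $\bar\xi_\phi^{\,l}$, and so that the coordinates of all these tuples in the fixed bases are algebraically independent over $\mathbb K$. The second condition holds for almost every choice. Define
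\[
\bm x(\alpha)=\sum_{\phi\in\Ty}\bm\xi_\phi^{\alpha_\phi},\qquad\alpha\in[N]^{\Ty}.
\]
A \emph{fibre of type $\phi$} is a set $\ell$ of $N$ indices $\alpha$ that agree outside coordinate $\phi$. There are $Q$ fibres of each type. On such a fibre $h_\phi(\bm x(\alpha))$ has a constant value $h_\ell$. Let $H_\ell=\{x:w_\phi^\T x=h_\ell\}$.

By construction,
\begin{equation}\label{eq:close}
\|x_B(\alpha)-x_{B'}(\alpha)\|\le\eta\qquad\text{for all }B,B',\alpha .
\end{equation}
By the affine independence of the fixed points, there is $\kappa>0$ such that the following holds for all small $\eta$. For any site $B$, any set $I$ of $d$ indices in one fibre of type $\phi$, and any $r\perp w_\phi$,
\begin{equation}\label{eq:spread}
\max_{\alpha\in I}r^\T x_B(\alpha)-\min_{\alpha\in I}r^\T x_B(\alpha)\ \ge\ \kappa\|r\|.
\end{equation}
It matters below that $\kappa$ does not depend on $\eta$.

\begin{lemma}\label{lem:inc}
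Let $B$ be any site.
\begin{enumerate}
\item[(a)] For a fibre $\ell$ of type $\phi$, we have $x_B(\alpha)\in H_\ell$ if and only if $\phi\in B$ and $\alpha\in\ell$.
\item[(b)] A hyperplane that is not one of the $H_\ell$ contains $x_B(\alpha)$ for at most $K_0$ indices $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Sufficiency is the definition of $H_\ell$. If $\phi\notin B$, put $\phi'=\phi$. If $\phi\in B$ but $\alpha\notin\ell$, let $\phi'\ne\phi$ be a coordinate in which $\alpha$ differs from the members of $\ell$. In both cases \eqref{eq:nd} shows that $w_\phi^\T x_B(\alpha)$ depends nontrivially on the summand $\bm\xi_{\phi'}^{\alpha_{\phi'}}$, whereas $h_\ell$ does not. Their equality would be a nontrivial $\mathbb K$-linear relation among the coordinates.

(b) Write the hyperplane as $u^\T x=b$ with one entry of $u$ equal to $1$. The field $\mathbb K'=\mathbb K(u,b)$ has transcendence degree at most $d$ over $\mathbb K$. If $u\parallel w_\phi$ for some $\phi\in B$, there are no solutions $\alpha$, because each $x_B(\alpha)$ lies on a different parallel hyperplane $H_\ell$. Otherwise, by \eqref{eq:nd}, the equation $u^\T x_B(\alpha)=b$ involves each of the summands $\bm\xi_\phi^{\alpha_\phi}$ nontrivially.

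Select solutions $\alpha$ one at a time, each using a summand that no earlier selection uses, for as long as possible. Their equations are affine equations over $\mathbb K'$ in the coordinates, with independent linear parts. If there were $d+1$ of them, then $d+1$ of the coordinates would lie in the field generated by $\mathbb K'$ and the remaining coordinates. The transcendence degree of that field over $\mathbb K$ is less than the number of coordinates, a contradiction. So at most $d$ solutions are selected. Every solution uses only summands that occur in these, which leaves at most $d^{|\Ty|}$ possibilities.
\end{proof}

\paragraph{Step 3: the training set.}
Set $o_\phi=0$ for root types. For each data site choose $\zeta_B$ with $w_\phi^\T\zeta_B=o_\phi$ for all $\phi\in B$, taking $\zeta_{B_0}=0$. Put $p_B(\alpha)=s\,x_B(\alpha)+\zeta_B$. The features are
\[
p_B(\alpha)+\tau v_B,\qquad B\text{ a data site},\quad\alpha\in[N]^\Ty,\quad\tau\in\{-3,\dots,3\}.
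\]
The label is $\psi(\tau)$ at the junction and $0$ at a link. Each data site has at least two types, so Lemma~\ref{lem:inc}(a) shows that these points $x_B(\alpha)$ are distinct. The features are therefore distinct for large $s$. They affinely span $\R^d$, by \eqref{eq:spread} and $w_\phi^\T v_B=1$.

Define
\[
G_\phi(x)=\sum_{\ell\text{ of type }\phi}\psi(w_\phi^\T x-sh_\ell-o_\phi),\qquad F_j=G_{j,0}-\sum_{i\ge1}G_{j,i}.
\]
For large $s$, Lemma~\ref{lem:inc}(a) has three consequences. First, the summands of $G_\phi$ have disjoint supports. Second, the segment $\{p_B(\alpha)+tv_B:|t|\le3\}$ meets the support of the summand indexed by $\ell$ only if $\phi\in B$ and $\alpha\in\ell$, and that summand then equals $\psi(t)$ on it. Hence every $F_j$ interpolates the data. Third, for a fixed $\alpha$ and $\|x\|\le1$, the value $G_\phi(sx_{B_*}(\alpha)+x)$ is $\psi(w_\phi^\T x-o_\phi)$ for leaf types and $0$ for root types.

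A final translation taking $sx_{B_*}(\alpha)$ to the origin gives (b). It changes no cost, so we ignore it from now on. The kinks of $F_j$ are distinct hyperplanes, across which its gradient jumps by nonzero multiples of the $w_{j,i}$. This gives (a). The weight vectors of $F_j$ are positive multiples of the $w_{j,i}$, adding up to $6Qw_{j,i}$ for each $i$. Thus
\begin{equation}\label{eq:upper}
R_L(F_j)^{L/2}\le6Q\,\Psi_L(U_j).
\end{equation}

\paragraph{Step 4: what one unit can contribute.}
For a function $g$ on $\R$, let $\Delta_\tau g=g(\tau+1)-2g(\tau)+g(\tau-1)$ and $\Delta=\Delta_{-2}-\Delta_{-1}+\Delta_1-\Delta_2$. Then $\Delta\psi=6$. For each data site define the linear functional
\[
D_B(f)=\frac1N\sum_{\alpha\in[N]^\Ty}\Delta\big[t\mapsto f(p_B(\alpha)+tv_B)\big].
\]
It vanishes on affine functions and depends only on values at the features. Every interpolant satisfies
\begin{equation}\label{eq:moments}
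D_{B_0}(f)=6Q,\qquad D_B(f)=0\quad\text{for every link }B.
\end{equation}

We have $\Delta_\tau[\beta t+\gamma]_+=\big[|\beta|-|\beta\tau+\gamma|\big]_+$. Hence $\Delta[\beta t+\gamma]_+$ is a Lipschitz function of $(\beta,\gamma)$, with an absolute constant. For $\beta\ne0$ it equals $|\beta|\chi(-\gamma/\beta)$. Here $\chi$ is linear between consecutive integers, takes the values $1,-1,1,-1$ at $-2,-1,1,2$, and vanishes at the other integers. With $\mathcal K=\{\pm1,\pm2\}$,
\begin{equation}\label{eq:chi}
|\chi(t)|\le1-\min\{1,\dist(t,\mathcal K)\}.
\end{equation}

\begin{lemma}\label{lem:unit}
If $\eta$ is small enough and then $s$ is large enough, every unit $g(x)=[u^\T x+b]_+$ with $u\ne0$ can be assigned to one of two classes.
\begin{itemize}
\item \emph{Stray:} $|D_B(g)|\le\delta\|u\|$ for every data site $B$.
\item \emph{Attached to a type $\phi$:} $\pm u=\lambda w_\phi+r$ with $\lambda>0$ and $r\perp w_\phi$, and there is $m\in\R$ such that $e:=\lambda-|m|\ge0$ and
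\[
\|r\|\le\delta e,\qquad\big|D_B(g)-m\,\bm 1[\phi\in B]\big|\le\delta e\quad\text{for every data site }B.
\]
If $e=0$, the kink of $g$ is one of the kinks of $G_\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
All requirements on $s$ below are independent of the unit. Say that $g$ \emph{touches} $(B,\alpha)$ if $|u^\T p_B(\alpha)+b|\le3V\|u\|$. An untouched pair contributes $0$ to $D_B(g)$, and a touched pair contributes at most $V\|u\|/N$ in absolute value. If at most $K_0$ pairs are touched at each data site, then $g$ is stray by the choice of $N$. Assume otherwise.

The touched points $x_B(\alpha)$ lie within $(3V+\max_B\|\zeta_B\|)/s$ of one hyperplane. There are finitely many sets of such points, and a set contained in no hyperplane has positive width. So for large $s$ the touched points lie exactly on some hyperplane. By Lemma~\ref{lem:inc} it is $H_\ell$ for a fibre $\ell$ of some type $\phi$, and only pairs with $\phi\in B$ and $\alpha\in\ell$ are touched. In particular, $D_B(g)=0$ when $\phi\notin B$.

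Negating $(u,b)$ changes $g$ by an affine function, so we may write $u=\lambda w_\phi+r$ with $\lambda\ge0$ and $r\perp w_\phi$. The value $w_\phi^\T p_B(\alpha)=sh_\ell+o_\phi$ is the same for all $B\ni\phi$ and $\alpha\in\ell$. At least $d$ indices of $\ell$ are touched at one site, so \eqref{eq:spread} gives $\kappa s\|r\|\le6V\|u\|$. For large $s$ it follows that $\lambda>0$ and
\begin{equation}\label{eq:tilt}
s\|r\|\le C_1\lambda,\qquad\beta_B:=u^\T v_B=\lambda+r^\T v_B\ge\lambda/2\quad(B\ni\phi),
\end{equation}
where $C_1=12V\max_{\phi'}\|w_{\phi'}\|/\kappa$.

Fix a data site $B\ni\phi$, and put $t_\alpha=-(u^\T p_B(\alpha)+b)/\beta_B$. Then $D_B(g)=\frac{\beta_B}{N}\sum_{\alpha\in\ell}\chi(t_\alpha)$. Since $N\ge4d$, some $d$ of these $t_\alpha$ share a nearest point of $\mathcal K$. By \eqref{eq:spread}, one of them is at distance at least $\kappa s\|r\|/(2\beta_B)$ from that point, and hence from $\mathcal K$. By \eqref{eq:chi} and \eqref{eq:tilt},
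\[
|D_B(g)|\le\beta_B-\frac1N\min\Big\{\beta_B,\frac{\kappa s\|r\|}2\Big\}\le\lambda+V\|r\|-2c_1s\|r\|,
\qquad c_1=\frac{\min\{1/C_1,\kappa\}}{4N}.
\]
Set $m=D_B(g)$. For $s\ge V/c_1$ we obtain
\begin{equation}\label{eq:loss}
e=\lambda-|m|\ge c_1s\|r\|.
\end{equation}
In particular, $\|r\|\le\delta e$ once $s\ge1/(c_1\delta)$.

Let $B'$ be another data site containing $\phi$, and compare the two segments with the same index $\alpha\in\ell$. The slopes of $u^\T x+b$ along them differ by $r^\T(v_B-v_{B'})$. The intercepts differ by $r^\T(p_B(\alpha)-p_{B'}(\alpha))$. By \eqref{eq:close}, both differences are at most $2\eta s\|r\|$ in absolute value for large $s$. The Lipschitz property gives $|D_{B'}(g)-m|\le C_2\eta s\|r\|$ with $C_2$ absolute. As $c_1$ does not depend on $\eta$, we may take $\eta\le c_1\delta/C_2$, and \eqref{eq:loss} bounds this by $\delta e$.

Finally, if $e=0$, then $r=0$. All the $t_\alpha$ then equal one number $t$ with $|\chi(t)|=1$. So $t\in\mathcal K$, and the kink of $g$ is $w_\phi^\T x=sh_\ell+o_\phi+t$.
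\end{proof}

\paragraph{Step 5: the lower bound.}
Let $f$ be any interpolant, written as in \eqref{eq:net} with weight list $U$ and all $u_k\ne0$. Classify its units by Lemma~\ref{lem:unit}, and write $k\sim\phi$ if unit $k$ is attached to $\phi$. Define the net mass of each type and the total waste by
\[
m_\phi=\sum_{k\sim\phi}a_km_k,\qquad
E=\sum_{k\text{ stray}}\|u_k\|+\sum_\phi\Big(\sum_{k\sim\phi}\lambda_k-|m_\phi|\Big).
\]
The bracket is at least $\sum_{k\sim\phi}e_k\ge0$. Therefore $|D_B(f)-\sum_{\phi\in B}m_\phi|\le\delta E$ at every data site. With $t_j=|m_{j,0}|$, equation \eqref{eq:moments} yields
\begin{equation}\label{eq:balance}
\sum_jt_j\ge6Q-\delta E,\qquad\big||m_{j,i}|-t_j\big|\le\delta E\quad\text{for all }(j,i).
\end{equation}

For $k\sim\phi$ put $\tilde w_k=w_\phi+r_k/\lambda_k$, so that $\pm u_k=\lambda_k\tilde w_k$ and $\|\tilde w_k\|\ge\|w_\phi\|$. Choose $\pi_k\in[0,\lambda_k]$ with $\sum_{k\sim\phi}\pi_k=|m_\phi|$, and let $\bar u_\phi=\sum_{k\sim\phi}\pi_k\tilde w_k$. Let $c_0=\min\{1,\min_\phi\|w_\phi\|\}$. For every $\nu\in\mathcal N_L$ and every attached unit,
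\[
\nu(u_k)\ge\nu(\pi_k\tilde w_k)+c_0(\lambda_k-\pi_k).
\]
Summing over all units, including the stray ones, gives $\sum_k\nu(u_k)\ge\sum_\phi\nu(\bar u_\phi)+c_0E$. With $\bar U_j=(\bar u_{j,i})_i$, Lemma~\ref{lem:Psi}(a) then gives
\begin{equation}\label{eq:merge}
\Psi_L(U)\ge\sum_j\Psi_L(\bar U_j)+c_0E .
\end{equation}

We have $\sum_\phi\big\|\bar u_\phi-|m_\phi|w_\phi\big\|\le\sum_k\|r_k\|\le\delta E$. Together with \eqref{eq:balance}, this gives
\[
\|\bar U_j-t_jU_j\|_{2,1}\le(1+\|U_j\|_{2,1})\,\delta E .
\]
By Lemma~\ref{lem:calm}, $\Psi_L(\bar U_j)\ge t_j'\Psi_L(U_j)$, where $t_j'=[t_j-C_3\delta E]_+$. By \eqref{eq:balance}, $\sum_jt_j'\ge6Q-C_4\delta E$. The positive constants $C_3$ and $C_4$ depend only on the menu, so we may fix $\delta=c_0/(2C_4\bar\mu)$ at the outset. Whenever $\mu_L\le\bar\mu$, inequality \eqref{eq:merge} becomes
\begin{equation}\label{eq:lower}
\Psi_L(U)\ \ge\ 6Q\mu_L+\sum_jt_j'\big(\Psi_L(U_j)-\mu_L\big)+\frac{c_0}2E .
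\end{equation}
With \eqref{eq:upper} and Lemma~\ref{lem:RL}, this shows that the optimal value is $(6Q\mu_L)^{2/L}$.

\paragraph{Step 6: uniqueness.}
Suppose that only $j$ attains $\mu_L$. Let $f$ be a minimizer and $U$ an optimal weight list of it. By \eqref{eq:lower}, $E=0$ and $t_{j'}=0$ for all $j'\ne j$. By \eqref{eq:balance}, $m_{j',i}=0$ for these $j'$ and all $i$. Since $E=0$, there are no stray units, no units attached to these types, and all $e_k$ vanish. By Lemma~\ref{lem:unit}, every unit of $f$ has its kink on a kink of $F_j$.

Thus $f-F_j$ is an affine function plus a linear combination of the functions
\[
[w_\phi^\T x-sh_\ell-o_\phi-\tau]_+,\qquad\phi=(j,i),\quad\ell\text{ of type }\phi,\quad\tau\in\mathcal K,
\]
and it vanishes at all features. On the junction segment with index $\alpha$, the only ones that are not affine are the four with $\phi=(j,0)$ and $\ell\ni\alpha$. The second differences $\Delta_\tau$ along that segment read off their coefficients, which must be zero. So all root coefficients vanish. The link segments now show in the same way that all leaf coefficients vanish. Hence $f-F_j$ is affine. The features affinely span $\R^d$, so $f=F_j$. \qed

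\section{Proofs of Results in Section \ref{sec:ex}}\label{app:ex}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Reduction to non-parallel units.}
Since $g_L=g_L\circ P_{S_L}$, we can represent $g_L$ with weight vectors in $S_L$. Write its constant term as a unit with zero weight vector. Because $\dim S_L\ge2$, an arbitrarily small perturbation of the vectors within $S_L$ produces targets that satisfy the additional hypothesis of the theorem. As the perturbation tends to zero, the functions converge uniformly on $\Omega$, and their gradients converge in $L^2(\rho)$ by dominated convergence. It therefore suffices to prove the theorem under that hypothesis, with equality on $\Omega$.

\paragraph{Lists that win at one depth each.}
Fix $1>t_2>\dots>t_{M-1}>t_M=0$. For real $x\ge2$ put $\varphi_j(x)=\frac x2\log(1+t_j^{2/x})$. The difference
\[
\varphi_j(x)-\varphi_{j+1}(x)=\int_{t_{j+1}}^{t_j}\frac{t^{2/x}}{1+t^{2/x}}\,\frac{dt}t
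\]
is strictly increasing in $x$. Choose $c_2,\dots,c_M>0$ recursively so that $\log c_j+\varphi_j$ and $\log c_{j+1}+\varphi_{j+1}$ agree at $x=j+\frac12$.

For $j<M$, let $Y_j$ be a pair of orthogonal vectors in $S_j$ with lengths $c_j$ and $c_jt_j$. Let $Y_M$ be one vector of length $c_M$ in $S_M$. By Lemma~\ref{lem:Psi}(d), $\log\Psi_L(Y_j)=\log c_j+\varphi_j(L)$. So $Y_j$ is strictly cheaper than $Y_{j+1}$ when $L\le j$, and strictly more expensive when $L\ge j+1$. For $2\le L\le M$, the unique cheapest list is therefore $Y_L$.

\paragraph{The menu.}
Let $\Lambda$ be large. The list $U_M=\Lambda Y_M$ has a root $w_{M,0}$ and no leaves. For $j<M$, the leaves of $U_j$ are the two vectors of $\Lambda Y_j$, a fixed basis of $S_j$, and one vector $-au$ for each unit $a[u^\T x+b]_+$ of $g_j$. Also choose a unit vector $\hat w_j\in S_j$. Since $\dim S_j\ge2$, the pairs, the bases and the $\hat w_j$ can be chosen so that no two of all these vectors are parallel.

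Each $\hat w_j^\T v$ is a non-constant affine function of $v$ on the hyperplane $w_{M,0}^\T v=1$. So some $v$ on this hyperplane has $|\hat w_j^\T v|\ge1$ for all $j<M$. Take $w_{j,0}=\hat w_j/(\hat w_j^\T v)$, which has length at most $1$. This defines a menu with $\sspan U_j=S_j$.

By homogeneity and continuity, $\Psi_L(U_j)/\Lambda\to\Psi_L(Y_j)$ as $\Lambda\to\infty$. Fix $\Lambda$ so that $U_L$ is the unique cheapest list at each depth $2\le L\le M$. By Lemma~\ref{lem:Psi}(c), $U_M$ remains the unique cheapest list at all greater depths, and $\mu_L\le\bar\mu:=\|w_{M,0}\|$ for every $L$. Theorem~\ref{thm:menu} now gives uniqueness and conclusion (a), whatever the offsets.

\paragraph{The offsets.}
Since $Q$ does not depend on the offsets, the $F_j$ and $g_j$ have a common Lipschitz bound $K$ that does not depend on them. Choose an open ball $\Omega'\supseteq\Omega$, centered at the origin, with $4K^2\int_{\R^d\setminus\Omega'}\rho<\varepsilon^2$. Choose $\Gamma$ so large that, on $\Omega'$, we have $\|x\|\le\Gamma$, $|w^\T x|\le\Gamma$ for every leaf $w$, and $|u^\T x+b|\le\Gamma$ for every unit of every $g_j$.

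Give the leaf $w=-au$ associated with a unit $a[u^\T x+b]_+$ the offset $o=a(b/\Gamma-2)$. Because $\psi$ is odd and equals $[t+2]_+$ for $t\le-1$,
\[
-\Gamma\,\psi\Big(\frac{w^\T x}\Gamma-o\Big)=a\Gamma\,\psi\Big(\frac{u^\T x+b}\Gamma-2\Big)=a[u^\T x+b]_+\qquad(x\in\Omega').
\]
Give every other leaf the offset $3$, so that $\psi(w^\T x/\Gamma-3)=0$ on $\Omega'$. By Theorem~\ref{thm:menu}(b), $\Gamma F_j(x/\Gamma)=g_j(x)$ on $\Omega'$ for $j<M$.

Finally, multiply all features and labels by $\Gamma$. The map $f\mapsto\Gamma f(\cdot/\Gamma)$ is a bijection between the old and new interpolants. It preserves weight lists, and hence costs, as well as index spaces and Lipschitz constants. The new minimizers satisfy $f_L=g_L$ on $\Omega'$ for $L<M$, and the choice of $\Omega'$ gives the gradient bound. \qed

\subsection{Proof of Theorem \ref{thm:class}}

Assume (i). No $S_L$ is zero, since the labels are not constant. By Proposition~\ref{prop:one}(b) there is a first depth $M$ at which the minimizer has rank one. By Proposition~\ref{prop:one}(a) the minimizer is the same at all later depths. This is (ii).

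Conversely, assume (ii). If $M\ge3$, apply Theorem~\ref{thm:main} with $g_L=0$. If $M=2$, apply Theorem~\ref{thm:menu} with $\bar\mu=1$ to two lists without leaves: a unit vector in $S_2$, and a longer vector not parallel to it. \qed

\subsection{Proof of Corollary \ref{cor:open}}

Take the training set of Theorem~\ref{thm:main} and fix $L<M$. Consider training sets converging to it, and any minimizers $f^{(l)}$ of these at depth $L$. The inequalities in (b) are strict and finite in number. So it suffices to show that $f^{(l)}\to f_L$ uniformly on $\Omega$ and $\nabla f^{(l)}\to\nabla f_L$ in $L^2(\rho)$.

Fix a direction along which the limiting features have distinct projections. The residuals of $f_L$ on the perturbed data can be fitted by a ridge function in this direction, with at most $n$ units and weights tending to zero. By continuity of $\Psi_L$, we get $\limsup_lR_L(f^{(l)})\le R_L(f_L)$.

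Fix $x\in\R^d$. Take optimal factorizations for the $f^{(l)}$ with $\|A\|_{\Sc^p}=1$, and apply Lemma~\ref{lem:prune} to the features together with $x$. The resulting parameters are bounded. Any limit interpolates the original data at cost at most $R_L(f_L)$, and so represents $f_L$. Hence $f^{(l)}(x)\to f_L(x)$. The Lipschitz constants are bounded, so the convergence is uniform on $\Omega$.

Separating positive and negative units writes $f^{(l)}-f^{(l)}(0)$ as a difference of two convex functions that vanish at $0$ and have bounded Lipschitz constants. Every subsequence has a further subsequence along which both converge. When finite convex functions converge pointwise, their gradients converge at every point where all of them and the limit are differentiable \citep[Theorem~24.5]{Rock}. This is almost every point, and dominated convergence gives $\nabla f^{(l)}\to\nabla f_L$ in $L^2(\rho)$.

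For the second assertion, let $\Sigma_L=\sum_i\lambda_ie_ie_i^\T$ be a spectral decomposition. Take $S_L=\R^d$ and $g_L(x)=\sum_i\sqrt{\lambda_i}\,|e_i^\T x|$. Under the Gaussian density the signs of the $e_i^\T x$ are independent and symmetric, so $g_L$ has expected gradient outer product $\Sigma_L$. This matrix depends continuously on the gradient in $L^2(\rho)$, so the first assertion with a smaller $\varepsilon$ gives the claim. \qed

\subsection{Proof of Corollary \ref{cor:weights}}

Choose unit vectors $\hat w_L$ that are parallel neither to each other nor to any given vector, and choose $v$ orthogonal to none of them. Add the root $\hat w_L/(\hat w_L^\T v)$ to $U_L$. If $v$ is scaled up enough, the roots have length at most $\varepsilon$, and the strict inequalities persist by continuity of $\Psi_L$. Apply Theorem~\ref{thm:menu} with $\bar\mu$ at least the largest of the finitely many $\mu_L$, and divide the labels by $6Q$. The weight lists used in \eqref{eq:upper} attain the optimal values and have the required form. \qed

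\end{document}
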